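# When Is a Fixed Relaxation Exact? A Trichotomy for Uprooted Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Uprooting turns a binary graphical model into a flipping-invariant model that is shared by all of its rerootings. We ask for which uprooted graphs a fixed level of the Sherali-Adams hierarchy solves MAP inference exactly, whatever the potentials. Bounded treewidth and planarity are each known to suffice. We give the complete answer for minor-closed classes. A fixed level is exact if and only if the class omits a graph of each of three kinds: a planar graph with one extra edge, a projective-planar graph, and a grid with an extra vertex joined to its top two rows. Equivalently, the class has bounded *pinch-width*, a parameter introduced here. Exactness then holds for potentials of any order. Every other proper minor-closed class needs $\Theta(\sqrt n)$ levels on $n$ variables, even for pairwise potentials and even in the Lasserre hierarchy.

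## 1 Introduction

A standard way to find a most probable (MAP) configuration of a graphical model is to optimize its score over the Sherali-Adams polytope $\mathbb L_r$, which enforces consistency on clusters of $r$ variables. For fixed $r$ this is a linear program of polynomial size. We would therefore like to know which model structures make some fixed level exact.

If every variable may carry a singleton potential, the answer is governed by treewidth. In general it is not: planar models without singleton potentials are solved by $\mathbb L_3$ at any treewidth. Uprooting, introduced by Weller [25] and extended to higher orders by Rowland and Weller [21], puts these cases on a common footing. Singleton potentials become edges to an added vertex, and the level needed by any rerooting is within one of the level needed by the uprooted model.

Rowland and Weller hoped that invariance under rerooting would simplify the study of tightness beyond $\mathbb L_3$, but found that exact invariance fails at every other level. Whether *some* fixed level is tight on a class of models is still independent of the root, and we characterize this property. Our contributions are as follows.

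- In §3, we define pinch-width and show that pinch-width $c$ makes $\mathbb L_{c+4}$ tight, for potentials of any order.
- In §4, we give three families of graphs on which even the Lasserre hierarchy needs $\Omega(\sqrt n)$ levels.
- In §5, we prove our main technical result: excluding one minor from each family bounds the pinch-width.
- In §6, we conclude that on a minor-closed class the required level is $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$, with the same rate for both hierarchies.

### 1.1 Background and discussion of theoretical contributions

The classical sufficient conditions for tightness are bounded treewidth [24] and the absence of a $K_5$ minor [4]. Cut polytopes of $K_{3,3}$-minor-free graphs are described in [7], and MAXCUT is polynomial when a single-crossing graph is excluded [12]. Weller [26] characterized tightness of $\mathbb L_2$ and $\mathbb L_3$ by signed minors. Rowland, Pacchiano and Weller [20] showed that treewidth does not exactly determine tightness at higher levels. Lower bounds for linear programs are known for suspensions of planar graphs [1; 3], where every variable may have a singleton potential. We know of no earlier condition on the uprooted graph that is both necessary and sufficient for a bounded level.

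We draw on several earlier ideas. Removing a crossing by guessing whether two variables agree, and then identifying them, is used in MAXCUT algorithms [6]; see [8] for related contraction parameters. Our lower bound reduces from Grigoriev's theorem [10], in the spirit of the reduction from Tseitin formulas to counting principles in [5]. Its parity argument resembles that of [11] for red-blue matchings.

Our structure theorem starts from that of Thilikos and Wiederrecht [23], which permits a few vertices to be *deleted* from each piece of a decomposition. This is too generous for tightness, since two of our hard families become planar after one deletion. The closest structural result is due to Morelle, Protopapas, Thilikos and Wiederrecht [16]. They describe graphs excluding a planar graph with one extra edge by means of vertex identifications, but their identified sets may have unbounded size. We need sets of bounded size, because each identified vertex costs a level.

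## 2 Graphical models and relaxations

For $x\in\{0,1\}^V$, let $\bar x$ be the configuration with every variable flipped.

**Definition 1 (Symmetric model).** A *symmetric model* on a graph $G=(V,E)$ has score $\sum_K\theta_K(x_K)$, where $K$ ranges over cliques of $G$ and $\theta_K(x_K)=\theta_K(\bar x_K)$. It is *pairwise* if only edges carry potentials. Its *rerooting* $M_i$ is obtained by clamping $x_i=0$.

Every binary model is a rerooting of a symmetric model. Expand its score in even potentials, and add a new variable $x_0$ to each potential of odd order [21, Proposition 11 and Lemma 12]. Throughout, $G$ is the graph of this uprooted model.

A point of $\mathbb L_r$ is a family of distributions $\mu_U$ on $\{0,1\}^U$, for $|U|\le r$, which agree on intersections. A point of Lasserre level $r$ is a *pseudo-expectation* of degree $2r$. This is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2r$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le r$. A relaxation is *tight* for a model if its maximum expected score equals the MAP score.

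**Definition 2 (Required levels).** Let $\mathrm{sa}(G)$ be the least $r$, no smaller than the clique number, such that $\mathbb L_r$ is tight for every symmetric model on $G$. Let $\mathrm{las}(G)$ be the least Lasserre level that is tight for every pairwise symmetric model on $G$.

A pseudo-expectation of degree $2r$ gives a point of $\mathbb L_r$, so $\mathrm{las}(G)\le\mathrm{sa}(G)$.

The root matters by at most one level (compare [21, Theorem 17]). If $\mathbb L_r$ is tight for a symmetric model, it is tight for every $M_i$. If $\mathbb L_r$ is tight for some $M_i$, then $\mathbb L_{r+1}$ is tight for the symmetric model: average a point with its flip, and condition on $x_i=0$.

## 3 Pinching and pinch-width

Clamping a variable creates singleton potentials on its neighbors, which may destroy tightness. A gentler operation is to condition only on which variables of a set agree with each other. The set then acts as one variable, and the model stays symmetric.

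**Definition 3 (Pinch-width).** A graph is *$c$-pinchable* if it has disjoint vertex sets $X_1,\dots,X_p$, of total size at most $c$, such that identifying each $X_j$ to a single vertex gives a planar graph. The sets need not be connected. The *pinch-width* $\mathrm{pinch}(G)$ is the least $c$ such that $G$ has a tree decomposition whose torsos are all $c$-pinchable. Here the torso of a bag is its induced subgraph, with each intersection with an adjacent bag made into a clique.

Planar graphs have pinch-width 0, and pinch-width is at most treewidth plus one. Subgraphs of $c$-pinchable graphs are $c$-pinchable, and their cliques have at most $c+4$ vertices. The next result is proved in the Appendix §8.1.

**Theorem 4 (Tightness).** *For every graph, $\mathrm{sa}(G)\le\mathrm{pinch}(G)+4$.*

The linear program does not need to know the decomposition or the sets $X_j$.

## 4 Three obstructions

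**Definition 5 (Obstruction families).** The three *obstruction families* are:

1. the *edge-apex* graphs, obtained from a planar graph by adding one edge;
2. the graphs embeddable in the projective plane;
3. the *fringed grids* $F_k$, where $F_k$ is the $k\times k$ grid with an extra vertex joined to every vertex of its top two rows.

Rooted at the extra vertex, $F_k$ is a grid model with singleton potentials on two rows. With only the top row, the uprooted graph would be planar.

For a class $\mathcal C$, let $\mathrm{las}_{\mathcal C}(n)$ be the maximum of $\mathrm{las}(G)$ over $G\in\mathcal C$ with at most $n$ vertices. Define $\mathrm{sa}_{\mathcal C}(n)$ and $\mathrm{pinch}_{\mathcal C}(n)$ likewise.

**Theorem 6 (Lower bound).** *If a minor-closed class $\mathcal C$ contains an entire obstruction family, then $\mathrm{las}_{\mathcal C}(n)=\Omega(\sqrt n)$.*

One construction handles all three families, see the Appendix §8.2. A configuration of energy zero would give a perfect matching that uses an odd number of certain edges, while the topology forces this number to be even. Low-degree reasoning cannot detect the conflict.

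## 5 Excluding the obstructions

**Theorem 7 (Structure).** *For every edge-apex graph $J$, projective-planar graph $Q$ and integer $k$, the graphs with no $J$, $Q$ or $F_k$ minor have bounded pinch-width.*

We derive this from a local statement. A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. A set *hits* the bramble if it meets every member, and the *order* is the least size of a hitting set. For $B\subseteq V(G)$, the *torso* $\tau_G(B)$ is the graph on $B$ in which two vertices are adjacent if $G$ has a path between them with no inner vertex in $B$.

**Proposition 8 (Local structure).** *There is $c=c(J,Q,k)$ such that, in a graph $G$ with no $J$, $Q$ or $F_k$ minor, every bramble has a hitting set $B$ for which $\tau_G(B)$ is $c$-pinchable.*

Both results are proved in the Appendix §8.3. We first make a torso planar by deleting a bounded set $A$. We then show that, after a bounded number of further deletions, the attachments of $A$ gather on a few faces, with each vertex of $A$ using only one face. The deleted vertices can then be identified face by face.

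## 6 The trichotomy

**Theorem 9 (Trichotomy).** *Let $\mathcal C$ be a minor-closed class. The functions $\mathrm{las}_{\mathcal C}(n)$, $\mathrm{sa}_{\mathcal C}(n)$ and $\mathrm{pinch}_{\mathcal C}(n)$ are:*

1. *all $O(1)$, if $\mathcal C$ omits a graph from each obstruction family;*
2. *all $\Theta(\sqrt n)$, if $\mathcal C$ contains an obstruction family but is not the class of all graphs;*
3. *all $\Theta(n)$, if $\mathcal C$ is the class of all graphs.*

*Proof.* By Theorem 4, $\mathrm{las}\le\mathrm{sa}\le\mathrm{pinch}+4$. Case 1 follows from Theorem 7. In case 2, Theorem 6 gives the lower bound. The upper bound holds because a proper minor-closed class has treewidth $O(\sqrt n)$ [2]. In case 3, $\mathrm{las}(K_n)=\Omega(n)$ by [13], and pinch-width is at most $n$. □

The theorem also applies to individual graphs.

**Corollary 10.** *There is a function $\psi$ such that every graph satisfies*
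$$\mathrm{las}(G)\le\mathrm{sa}(G)\le\mathrm{pinch}(G)+4\le\psi(\mathrm{las}(G)).$$

*Proof.* Deleting edges or vertices cannot increase $\mathrm{las}$, and neither can contracting an edge $uv$. Indeed, a model with a gap on $G/uv$ gives one on $G$: place a sufficiently strong attractive potential on $uv$, and substitute $x_u=x_v$ in the pseudo-expectation. So $\{G:\mathrm{las}(G)\le r\}$ is minor-closed, and must fall under case 1 of Theorem 9. □

Thus exactness of a fixed semidefinite relaxation for pairwise potentials implies exactness of a fixed linear relaxation for potentials of all orders.

**Corollary 11.** *Planar models with even 2-potentials and just two singleton potentials need Sherali-Adams level $\Theta(\sqrt n)$ in the worst case, even after the best rerooting.*

*Proof.* The uprooted graphs are planar graphs with an added path of length two. They embed in the torus, and every edge-apex graph is a contraction of one with one more vertex. Apply Theorem 9, the monotonicity just proved, and the last paragraph of §2. □

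With one singleton potential the uprooted graph is planar, so $\mathbb L_3$ is tight [4]. The jump is a limitation of the relaxations themselves, since toroidal models with small integer weights are solvable in polynomial time [9].

## 7 Conclusion

Up to a change in the constant, pinch-width determines when a fixed Sherali-Adams or Lasserre level is exact for all potentials, and three families of minors explain every failure. If the root is adjacent to all variables, a large grid minor among those variables yields $F_k$, so we recover the treewidth criterion.

We have not estimated $\psi$, and our results do not determine the exact level needed by a given graph. The corresponding classification when the signs of the potentials are prescribed remains open.

# APPENDIX

## 8 Proofs of results from the main paper

### 8.1 Proofs of results from §3: Tightness

**Proof of Theorem 4.** Say that a distribution *realizes* a point $\mu$ on a graph if its marginal on every clique $K$ is $\mu_K$.

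*Planar graphs.* We claim that every flipping-invariant $\mu\in\mathbb L_4$ is realizable on a planar graph. This is trivial on at most four vertices. A larger planar graph containing $K_4$ has a separating triangle, so we use induction and glue the two distributions along that triangle.

Otherwise all cliques have at most three vertices. The disagreement probabilities of $\mu$ satisfy the triangle inequalities, and hence the cycle inequalities. For planar graphs, these and the bounds $0\le\cdot\le1$ describe the cut polytope [4]. So some distribution has the correct disagreement probability on every edge. Averaged with its flip, it realizes $\mu$, because a flipping-invariant distribution on at most three variables is determined by its disagreement probabilities.

*Pinchable graphs.* Let $\Gamma$ be $c$-pinchable with sets $X_j$, and let $\mu\in\mathbb L_{c+4}$ be flipping-invariant. Let $\omega$ be an event of positive probability that specifies $x_u\oplus x_v$ whenever $u,v$ lie in the same $X_j$. Given $\omega$, each $X_j$ is determined by one representative. Conditioning on $\omega$ therefore gives a flipping-invariant point of $\mathbb L_4$ on the identified graph, which is planar. Realize that point, and recover the other variables from $\omega$. Cliques of $\Gamma$ map to cliques of the identified graph, so mixing over $\omega$ realizes $\mu$ on $\Gamma$.

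*General graphs.* Let $c=\mathrm{pinch}(G)$, and take an optimal point of $\mathbb L_{c+4}$. Average it with its flip, which preserves its score. Realize it on each torso. Adjacent bags intersect in a clique of both torsos, so these distributions glue along the tree. Every clique of $G$ lies in a bag, so the resulting distribution attains the relaxed optimum. □

### 8.2 Proofs of results from §4: The lower bound

We use the following theorem of Grigoriev [10]. For all large $m$ there is a graph of bounded degree with $\Theta(m)$ vertices, and labels $\sigma_v\in\{0,1\}$ of odd sum, for which the equations
$$\textstyle\sum_{e\ni v}z_e\equiv\sigma_v \pmod 2\tag{1}$$
admit a pseudo-expectation of degree $\Omega(m)$. This means that $\tilde{\mathbb E}\big[g\cdot\mathbb 1[\text{(1) fails at }v]\big]=0$ whenever the product is within the degree bound.

**Lemma 12 (Counting gadget).** *For $d\ge2$ and $0\le j\le d$, there is a connected graph in a disc, with $d$ dangling edges (legs) reaching the boundary, such that a set of legs extends by inner edges to a matching covering all vertices if and only if it has size $j$.*

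*Proof.* A 4-cycle with one leg at each vertex admits exactly the leg patterns with $e_1+e_3=e_2+e_4$. Subdividing a leg negates it. After subdividing legs 2 and 3, the condition becomes $e_1+e_2=e_3+e_4$.

Substitute this piece for each comparator of the bubble-sort network on $d$ wires. End the first $j$ output wires at new vertices of degree one, and delete the other output wires. The number of active wires is conserved, so exactly $j$ inputs must be active. Conversely, any $j$ active inputs can be sorted to the first $j$ outputs. □

**Proof of Theorem 6.** Take (1), and an odd $L=\Theta(m)$ exceeding its numbers of equations and variables. Number the equations and the variables separately, starting from 1.

*The network.* Form $D$ from the $L\times L$ grid by adding one *twist edge* at the end $(i,L)$ of each row $i$. For the three families, respectively, this edge is:

1. an edge to $(i,1)$, so that $D$ is a cylinder drawn on the sphere;
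2. an edge to $(L+1-i,1)$, so that $D$ is drawn in the projective plane;
3. a loop in the outer face of the grid.

In every case its ends have the same color in the bipartition of the grid.

Associate equation $v$ with the node $p_v=(v,L)$. There is an odd closed walk $W_v$ at $p_v$ which takes the twist edge and returns using only rows $v$ and $L+1-v$ and column $v$. For a variable $e=uv$, walk from $p_u$ to $p_v$ along row $u$, column $e$ and row $v$. Prefix $W_u$ if needed to obtain an odd walk $W_e$. In total these walks use each edge of $D$ only $O(1)$ times.

Give each walk the signs $+,-,\dots,+$, and regard it as an integer vector on $E(D)$. Put
$$\phi(z)=\kappa\mathbf 1+\sum_ez_eW_e-\sum_v\Big\lfloor\tfrac12\sum_{e\ni v}z_e\Big\rfloor W_v .$$
For a large enough integer constant $\kappa$, every entry lies in $\{0,\dots,2\kappa\}$. Each entry depends on $O(1)$ variables.

Let $b_p=\kappa\deg(p)$, increased by $\sigma_v$ if $p=p_v$. The sum of $\phi$ at $p$, counting loops twice, equals $b_p$ unless $p=p_v$ and (1) fails at $v$. Note that $\sum_pb_p$ is odd.

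*The model.* Form $D'$ by replacing each edge of $D$ with $2\kappa$ copies, drawing copies of a loop side by side. Declare the first $\phi(z)$ copies of each edge active. Form $\hat D$ by replacing each edge of $D'$ with two parallel *strands*, and each node $p$ with the gadget of Lemma 12 for $j=2b_p$. A strand is active when its edge of $D'$ is.

Let $G$ be the dual of $\hat D$, with some additional edges called *ties*. In case 1, tie the two end faces of the cylinder. In case 2, add no ties. In case 3, tie the outer face to the face inside each loop of $D'$. In each case, the faces of $D'$ of odd length are all connected by ties. The graph $G$ has $O(L^2)$ vertices.

Each gadget is connected and has an even number of vertices, so it has a spanning subgraph with all degrees odd. Let $y^*$ be the union of these subgraphs; it contains no strand. For $x\in\{0,1\}^{V(G)}$, let $\delta x$ be the set of edges of $\hat D$ whose two sides disagree. Define
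$$\mathcal E(x)=|y^*\triangle\delta x|-\tfrac12|V(\hat D)|+\#\{\text{ties whose ends disagree}\}.$$
After dropping loops and merging parallel edges, $-\mathcal E$ is a pairwise symmetric score on $G$.

*Every configuration has positive energy.* All degrees in $y^*\triangle\delta x$ are odd. Hence $\mathcal E\ge0$, with equality only if this set is a perfect matching and all ties agree. A perfect matching contains $\sum_pb_p$ strands, which is odd.

On the other hand, the number of strands in $\delta x$ is congruent modulo 2 to the sum of $x$ over the odd faces of $D'$. There is an even number of odd faces, so this sum is even when all ties agree. Therefore $\mathcal E>0$ everywhere.

*A pseudo-expectation has energy zero.* Define $x(z)$ as follows. Faces inherited from $D'$ get value 0. The face between two paired strands gets value 1 exactly when they are active. Thus the strands in $\delta x$ are the active ones.

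If the gadget at $p$ has $2b_p$ active legs, extend them to a matching $M_p$ covering the gadget. Then $M_p\triangle y^*$ has even degree at each gadget vertex. The values already assigned around its disc therefore extend to its inner faces so that $y^*\triangle\delta x=M_p$ there. If the number of active legs is wrong, give the inner faces value 0.

Each coordinate of $x(z)$ depends on $O(1)$ variables, and all ties agree. The remaining energy is the sum of $(\text{degree}-1)/2$ over the vertices of $\hat D$. The contribution of a gadget depends on $O(1)$ variables, and vanishes unless its own equation in (1) fails. Hence $g\mapsto\tilde{\mathbb E}\,g(x(z))$ is a pseudo-expectation of degree $\Omega(L)$ with energy zero, and $\mathrm{las}(G)=\Omega(L)$.

*Membership in $\mathcal C$.* In case 1, $G$ is edge-apex, and in case 2 it is projective-planar.

In case 3, let $o$ be the outer-face vertex. Each tie can be drawn from $o$ crossing only one vertex, namely the face between the two strands of its loop. Split this vertex along the tie into two vertices joined by an edge. This shows that $G$ is a minor of a graph consisting of:

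- a graph drawn in a disc;
- a vertex $o$ adjacent to some boundary vertices;
- extra edges spanning disjoint intervals of the boundary.

Any such graph is a minor of a large $F_k$. Model the disc graph below the first row, with its boundary vertices reaching the second row in order. Route the extra edges along the first row, and use the extra vertex for $o$. □

### 8.3 Proofs of results from §5: Structure

Fix $J,Q,k$, and let $G$ have no $J$, $Q$ or $F_k$ minor. *Bounded* means bounded in terms of $J,Q,k$ alone. A hitting set of bounded size satisfies Proposition 8, since we may identify all of it. So we assume that the order of the given bramble exceeds every bounded quantity below. None of these quantities depends on the order.

#### 8.3.1 Notation and tools

A torso of a torso of $G$ is a torso of $G$. If $B$ hits a bramble, the intersections of its members with $B$ form a bramble in $\tau_G(B)$ of no smaller order. For a bounded set $Y$, the members avoiding $Y$ form a bramble in $G-Y$. They all lie in one component, denoted $\beta(Y)$. We always equip torsos and vertex-deleted subgraphs with these inherited brambles.

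In any graph with a bramble, define
$$\rho(S\mid Y)=\min\{|Y'|:\ S\cap\beta(Y\cup Y')=\emptyset\},\qquad\rho(S)=\rho(S\mid\emptyset).$$
Call $Z$ *free* if $\rho(Z)=|Z|$. We write $N[t]$ for $t$ together with its neighbors. We use five published results.

**(T1)** [23] Let $H_t$ be a cylindrical grid with $t$ rings of length $4t$, whose first ring $c_1\dots c_{4t}$ has the extra edges $c_{4i-3}c_{4i-1}$ and $c_{4i-2}c_{4i}$ for $1\le i\le t$. For each $t$ there is $h$ such that every $H_t$-minor-free graph has a tree decomposition in which each torso has Euler genus at most $h$ after deleting at most $h$ vertices.

**(T2)** [18] Let $H$ embed in a surface $\Sigma$ other than the sphere. Every graph embedded in $\Sigma$ with sufficiently large face-width has an $H$ minor. Face-width is the least number of points in which a noncontractible closed curve meets the graph.

**(T3)** [22] Suppose a graph has distinct vertices $t,a,v,w$, and no $t$–$a$ path is disjoint from a $v$–$w$ path. Then there is a set $B$ containing these four vertices, such that each component outside $B$ has at most three neighbors, and the torso on $B$ can be drawn in a disc with $t,v,a,w$ on the boundary in this order.

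**(T4)** [17; 19] A bramble of order at least $3\theta$ defines a tangle of order $\theta$, and $\min(\rho,\theta)$ is a matroid rank function. We only use ranks far below $\theta$.

**(T5)** [15] For each $g$, if the order is sufficiently large and $Z$ is free with $|Z|\le g$, there is a $g\times g$ grid minor in which the first $|Z|$ branch sets of the top row each contain a vertex of $Z$.

**Lemma 13 (Core).** *A bramble of large order has a hitting set $B_0$ whose torso is 3-connected, such that each component outside $B_0$ has at most two neighbors. Every $t\in B_0$ has $\rho(N[t])\ge3$.*

*Proof.* Take a minimal hitting set $B_0$ whose outside components have at most two neighbors. If a set $Y$ of size at most two separated its torso, we could replace $B_0$ by $Y\cup\beta(Y)$, computed in the torso. So the torso is 3-connected.

Suppose $|Y|\le2$ and $N[t]$ misses $\beta(Y)$ in the original graph. We may assume $t\notin Y$, since removing $t$ from $Y$ leaves $\beta(Y)$ unchanged. Each vertex of $Y$ destroys at most one vertex or one edge of the torso. So $B_0\setminus Y$ lies in a single component after deleting $Y$. As $B_0$ is a hitting set, this component is $\beta(Y)$. It contains $t$, a contradiction. □

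The next proof is the branching argument for important separators (see [14]).

**Lemma 14 (Closure).** *Given $Z$ and $d\ge0$, there is a set $Y$, of size bounded in terms of $r=\rho(Z)$ and $d$, such that for every $S$,*
$$\rho(Z\cup S)\le r+d\quad\Longrightarrow\quad\rho(S\mid Y)\le d.$$

*Proof.* Use induction on $r+2d$. If $r=0$, take $Y=\emptyset$. Otherwise replace $Z$ by its matroid closure. Then $Z$ is the complement of $\beta(Y_0)$ for some $Y_0$ of size $r$. Fix $v\in Y_0$. By minimality of $Y_0$, it has a neighbor in $\beta(Y_0)$, so $r'=\rho(Z\cup N[v])>r$.

Suppose $|Y'|\le r+d$ and $Z\cup S$ misses $\beta(Y')$. If $v\in Y'$, apply induction after deleting $v$, where $Z$ has rank $r-1$, with the same $d$. If $v\notin Y'$, then $N[v]$ also misses $\beta(Y')$, and we apply induction to $Z\cup N[v]$ with $d'=r+d-r'<d$. Neither inductive call depends on $S$. Let $Y$ consist of $v$ and the sets they produce, omitting the second if $d'<0$. □

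The following planar fact is standard. We include a proof for completeness.

**Lemma 15 (Cylinder).** *Suppose a plane graph has $K\ge3$ internally disjoint $s$–$s'$ paths and $K$ disjoint cycles separating $s$ from $s'$. Then it has as a minor the $K\times K$ cylindrical grid, with $s$ joined to the first ring and $s'$ to the last.*

*Proof.* Take a minimal minor with such paths and cycles. Every vertex other than $s,s'$ lies on both a path and a cycle, and every edge lies on exactly one of these. No path edge joins two vertices of one cycle, and no cycle edge joins two vertices of one path. Otherwise we could reroute along that edge and delete another.

Number the cycles outward from $s$. Along a path, the number changes by one at each step. Suppose some path has a local maximum $v$, chosen on the lowest possible cycle $\ell$. Necessarily $\ell\ge2$. The two path edges at $v$, with an arc of cycle $\ell-1$, bound a disc with no vertex inside. This arc has an inner vertex, which is a lower local maximum of its own path, a contradiction. So every path meets every cycle exactly once, in order. □

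A *jump* is an edge from the first ring of a cylindrical grid to its last. A sufficiently large cylindrical grid with a jump has a $J$ minor. To see this, draw the planar part of $J$ on the sphere with the ends of its extra edge at the poles, and approximate the drawing in the grid.

#### 8.3.2 A planar torso

Let $A,B\subseteq V(G)$ be disjoint, and put
$$\Gamma=\tau_G(A\cup B),\qquad P=\Gamma-A=\tau_{G-A}(B).$$
A *terminal* is a vertex of $B$ adjacent in $\Gamma$ to $A$. A *cell* is the union of all components of $G-A-B$ with a given neighborhood in $B$. These neighbors are its *corners*, and they form a clique of $P$. A cell with three corners is *crossed* if, for every ordering $t,v,w$ of them, there are disjoint $t$–$A$ and $v$–$w$ paths whose inner vertices lie in the cell. We will arrange that:

**(C1)** every cell has at most three corners;

**(C2)** every cell with three corners and a neighbor in $A$ is crossed.

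**Lemma 16 (Lifting).** *Assume (C1), and let $H$ be a triangle-free subgraph of $P$. Then $H$ is a minor of $G-A$, where the branch set of $v$ consists of $v$ and parts of cells with corner $v$.*

*Assume also (C2), and let $t_1,\dots,t_m$ be terminals that are leaves of $H$ and pairwise nonadjacent in $P$. Then we can ensure that, for each $i$, the branch set of $t_i$ or of its neighbor in $H$ is adjacent to $A$.*

*Proof.* Assign each edge of $H$ missing from $G$ to a cell having both ends as corners. The edges assigned to a cell form a star. Contract one component of the cell into the center of that star.

For the second part, also assign each $t_i$ with no neighbor in $A$ to a cell adjacent to both $t_i$ and $A$. A cell receives at most one such terminal $t$. If it receives just one edge, and that edge avoids $t$, use the two paths from (C2). Otherwise the center of its star can be chosen as $t$ or the neighbor of $t$ in $H$. Contract a component adjacent to $A$ into that center. □

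A minimal subgraph modeling a triangle-free minor is itself triangle-free. So under (C1), every triangle-free minor of $P$ is a minor of $G$.

**Lemma 17 (Planar torso).** *There are a bounded set $A$ and a hitting set $B$ for the bramble of $G-A$, such that $P$ is planar and 3-connected, and (C1) and (C2) hold.*

*Proof.* First, $F_k$ is a minor of $H_{k+1}$. Two disjoint paths can run along the first two rings, exchanging rings at each pair of extra edges. In every block of four columns, they are adjacent to each other and both are adjacent to the third ring. Contract one path to the extra vertex, use the other as the top row, and contract each block to one column.

So (T1) applies. Some bag of any tree decomposition hits the bramble. This gives a bounded $A$ and a hitting set $B$ for which $P$ has bounded Euler genus.

Whenever $P$ has a separating clique $K$, possibly empty, replace $B$ by $K\cup\beta(K)$. This replaces $P$ by an induced subgraph. Once there is no separating clique, suppose $P$ is nonplanar, and embed it with minimum Euler genus. If its face-width is below a suitable bounded threshold, move the vertices on a shortest noncontractible curve into $A$. Every remaining component has smaller Euler genus, and we repeat.

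Suppose instead that the face-width is large. Then all triangles are contractible, so any $K_4$ lies in a disc and contains a separating triangle. Hence $P$ has no $K_4$, and (C1) holds. Now $J$ embeds in every orientable surface of positive genus, and $Q$ in every nonorientable surface. Apply (T2) to the appropriate one with all edges subdivided. Lemma 16 then gives a forbidden minor of $G$.

We therefore reach a planar $P$ without separating cliques. It has no $K_4$, so (C1) holds, and each of its triangles bounds a face.

Consider a cell violating (C2). Take the cell, its three corners, and one vertex $a$ obtained by identifying $A$, keeping the edges with an end in the cell. Apply (T3), and add to $B$ the vertices of the cell that it selects. After deleting $a$, the disc drawing fits in the face bounded by the three corners. Each leftover component has at most three neighbors in $B$, and at most two if it is adjacent to $A$. Doing this for every violating cell preserves planarity and (C1), and establishes (C2).

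Finally, replace $B$ by a core of $P$ from Lemma 13. The new torso is a minor of $P$. Newly formed components have at most two neighbors in $B$, so (C1) and (C2) persist. □

Fix these $A$ and $B$, and draw $P$ on the sphere. Until the end of the proof of Proposition 8, $\beta$, $\rho$ and $N[\cdot]$ refer to $P$.

#### 8.3.3 Locating the terminals

Say that $Y\subseteq B$ *covers* $t$ if $t$ shares a face with a vertex of $Y$ (possibly $t$ itself), or if $\rho(N[t]\mid Y)\le2$. This property persists when $Y$ grows.

**Lemma 18 (Covering).** *Some bounded set covers every terminal.*

*Proof.* Suppose not. We construct a forbidden minor. For a vertex $t$, the other vertices on faces incident with $t$ form a cycle, since $P$ is 3-connected. Call it the *link* of $t$.

*Step 1: choosing terminals.* We construct terminals $t_j$ with links $C_j$, free sets $Z_j$ of size $3j$, and bounded sets $Y_j$. Start with $Z_0=Y_0=\emptyset$. Each $Y_j$ will contain the sets given by Lemma 14 for $Z_j$ with $d=0$ and $d=2$.

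Choose a terminal $t_j$ not covered by $Y_{j-1}$. Then $t_j\in\beta(Y_{j-1})$ and $\rho(N[t_j]\mid Y_{j-1})\ge3$. By Lemma 14, adding $t_j$ to $Z_{j-1}$ raises its rank by one, and adding $N[t_j]$ raises it by at least three. By (T4), we can add $t_j$ and two of its neighbors to obtain a free set $Z_j$.

Form $Y_j$ from $Y_{j-1}$ by adding $t_j$, the sets from Lemma 14, and one vertex $v_{ij}\in C_i\cap C_j$ for each $i<j$ whose link meets $C_j$. Continue for a sufficiently large bounded number of steps.

No two chosen terminals share a face. We can therefore join each $v_{ij}$ to $t_i$ and $t_j$ by noncrossing curves through faces at those terminals. Also $v_{ij}\ne v_{i'j'}$ when $j<j'$, since $t_{j'}$ shares no face with $Y_j$. Contracting each $v_{ij}$ into $t_j$ shows that the intersection graph of the links is planar. By five-coloring it, retain at least a fifth of the terminals, say $m$, with pairwise disjoint links.

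*Step 2: attaching a grid.* Apply (T5) to the $3m$ corresponding free vertices, with $g=3m+3$. Let $x_i<y_i<z_i$ be the columns belonging to the triple of $t_i$. Discard the triple using column 1. Let $U_i$ be the union of the six branch sets in these three columns and the first two rows. The sets $U_i$ are connected and disjoint.

Say that $i$ and $j$ conflict if $C_i$ meets $U_j$ or $C_j$ meets $U_i$. The conflict graph is planar: draw a curve from $t_i$ to each relevant vertex of $C_i$, then contract the sets $U_i$. Retain at least a fifth of the indices, with no conflicts.

*Step 3: finding arches.* Represent the grid below its first row by a subgraph $R$, using a spanning tree of each branch set and one edge for each grid edge. Through the first-row branch sets, $t_i$ has three paths to $R$, disjoint except at $t_i$, ending in columns $x_i,y_i,z_i$. These tripods are disjoint.

A grid has a unique embedding, so all the tripods lie in the outer face of $R$. Consequently, any two triples of columns either span disjoint intervals, or one lies between consecutive members of the other.

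Consider $R$ together with the tripod of $t_i$. The angle at $t_i$ between its first and third paths lies in the outer face of this subgraph. The faces of $P$ in that angle supply an arc of $C_i$ joining those two paths. This arc lies in the closure of the outer face. It therefore avoids the middle path, the second-row branch set in column $y_i$, and every branch set in the *inner grid*, by which we mean rows $3,\dots,g-1$ and columns $2,\dots,g-1$.

Extend the three paths down to row 3. We obtain an *arch* from column $x_i$ to column $z_i$ of the inner grid, and a disjoint pendant path from column $y_i$ to $t_i$. Apart from their feet, both lie in $C_i\cup U_i$. They are therefore disjoint for different retained indices.

*Step 4: the forbidden minor.* The inner grid, arches and pendant paths have a triangle-free model in which the $t_i$ are leaves. Apply Lemma 16 and contract the pendant paths. By pigeonhole, we may retain a $1/|A|$ fraction of the triples so that a single vertex $a\in A$ is adjacent to all their middle feet. Among sufficiently many triples, either $2k$ span disjoint intervals, or a large number are nested.

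In the disjoint case, form a new top row by following the old one, but taking the arch at every second triple. Contract each bypassed middle foot into the row below. Group the triples into consecutive pairs, and contract the columns to one column per pair. The vertex $a$ is adjacent to both top rows in every column, giving $F_k$.

In the nested case, take $2K+1$ nested triples, with $K$ large. Set aside the outermost. Close the next $K$ arches into disjoint nested cycles, using rectangular paths in the grid. The columns beneath the remaining $K$ arches supply $K$ paths crossing all these cycles, giving a cylindrical grid. The middle foot of the innermost triple lies inside all the cycles, and that of the outermost lies outside them. Join these feet to the nearest cycles along the top row. The path through $a$ is then a jump, giving $J$.

Both cases are contradictions. □

**Lemma 19 (No long jumps).** *There is a bounded $K$ with the following property. If terminals $t,t'$ are adjacent in $\Gamma$ to the same component of $\Gamma[A]$, then they lie inside the same face of $\beta(Y')$ for some $Y'$ with $|Y'|\le3K$.*

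*Proof.* There is a $t$–$t'$ walk $W$ in $G$ with no inner vertex in $B$, meeting at most $|A|+1$ cells. Let $T$ be the set of their corners, so $|T|\le3|A|+3$. Choose $K$ much larger than this bound.

Adding one vertex raises $\rho$ by at most one. We can therefore grow connected sets $S\ni t$ and $S'\ni t'$ in $P$, each of rank exactly $K$. Let $Y_S$ and $Y_{S'}$ be sets of size $K$ witnessing these ranks.

Suppose a curve from $S$ to $S'$ crosses no edge and passes through at most $K$ other vertices. This includes the case where $S$ and $S'$ meet. Let $Y'$ consist of those vertices together with $Y_S\cup Y_{S'}$. Then $S$, $S'$ and the curve form a connected subset of the sphere avoiding $\beta(Y')$, as required.

Otherwise, planar duality gives $K$ disjoint cycles separating $S$ from $S'$. There are also $K$ disjoint $S$–$S'$ paths, by Menger's theorem, since both sets meet $\beta(Y')$ whenever $|Y'|<K$. Delete $T\setminus(S\cup S')$, which destroys at most $|T|$ cycles and $|T|$ paths.

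Contract $S$ and $S'$ and apply Lemma 15. Keep just one edge from each of these two vertices to the cylinder, so that the minor is triangle-free, and lift it by Lemma 16. By the choice of $T$, the walk $W$ meets only the branch sets containing $S$ and $S'$. It supplies a jump, so $G$ has a $J$ minor, a contradiction. □

#### 8.3.4 From deletions to identifications

**Proof of Proposition 8.** Take $Y$ from Lemma 18 and $K$ from Lemma 19. An *island* is a face of the plane graph $\beta(Y)$ that contains a vertex of $Y$. We first enlarge $Y$ so that:

**(S)** for every $Y'$ of size at most $3K+4$, distinct islands lie in distinct faces of $\beta(Y\cup Y')$.

If two islands lie in one face $f$ of $\beta(Y\cup Y')$, add $Y'\cap f$ to $Y$. The undeleted vertices inside $f$ have no neighbors outside $f$, so $f$ still avoids the new $\beta(Y)$. The number of islands therefore decreases. This process ends with $Y$ bounded and still covering every terminal.

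Say that $v\in B$ *belongs to* an island $I$ if $v$ and $I$ lie in one face of $\beta(Y\cup Y')$ for some $|Y'|\le2$. By (S), a vertex belongs to at most one island. A vertex sharing a face of $P$ with $y\in Y$ belongs to the island containing $y$. If that vertex is in $\beta(Y)$, it lies on the boundary of this island.

Let $B_0\subseteq\beta(Y)$ be a core of $P-Y$, as in Lemma 13. Each component $D$ of $P-Y-B_0$ has at most two neighbors in $B_0$. As $P$ is 3-connected, $D$ also has a neighbor in $Y$. Taking $Y'$ to be its neighbors in $B_0$ shows that all vertices of $D$, and all its neighbors in $Y$, belong to one island.

A terminal $t\in B_0$ has $\rho(N[t]\mid Y)\ge3$ by Lemma 13. Since it is covered, it shares a face with a vertex of $Y$, and so lies on the boundary of its island. Hence every terminal belongs to an island. By Lemma 19 and (S), all terminals adjacent to one component of $\Gamma[A]$ belong to the same island.

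For each island $I$, let $X_I$ consist of $Y\cap I$ and the components of $\Gamma[A]$ whose terminals belong to $I$. Let each component of $\Gamma[A]$ without terminals form its own set. These sets partition the bounded set $A\cup Y$.

The set $B^*=A\cup Y\cup B_0$ hits the original bramble. In $\tau_G(B^*)=\tau_\Gamma(B^*)$, identify each set of the partition, writing $r_I$ for the image of $X_I$. Every remaining edge is of one of three types:

- an edge of $P[B_0]$;
- an edge from $r_I$ to a vertex on the boundary of $I$;
- an edge within the set formed by $r_I$ and the at most two neighbors in $B_0$ of a component $D\subseteq\beta(Y)$ belonging to $I$.

This graph is planar. Indeed, start with $\beta(Y)$, and place $r_I$ in each island, adjacent to its whole boundary. Contract each such $D$ to a vertex, keeping only its edges to $B_0$ and to its own $r_I$. That vertex has degree at most three, so replacing it by a clique on its neighbors preserves planarity. The result contains every edge listed above. □

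#### 8.3.5 From local to global

We adapt the usual recursive construction of tree decompositions [19]. The extra requirement is to keep the boundary set connected, so that it can be identified without destroying planarity.

**Proof of Theorem 7.** We may assume that $G$ is connected. Take $c$ from Proposition 8, and put $s=2c+10$ and $c'=c+s(c+5)$. We prove the following by induction on $|V(G)|$.

> If $Z$ is a connected set of at most $s$ vertices, then $G$ with a clique added on $Z$ has pinch-width at most $c'$.

This is trivial if $|V(G)|\le s$. Otherwise enlarge $Z$ to a connected set of size exactly $s$. The connected sets containing more than half of $Z$ form a bramble. Let $B$ be a hitting set from Proposition 8. Each component of $G-B$ has at most $c+4$ neighbors and contains at most $s/2$ vertices of $Z$. So, with $B_1=B\cup Z$, each component of $G-B_1$ has fewer than $s$ neighbors.

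We claim that $\tau_G(B_1)$, with a clique added on $Z$, is $c'$-pinchable. Let $W$ consist of $Z\cap B$ and the neighbors of all components of $G-B$ that meet $Z$. Then $|W|\le s(c+4)$, and $W$ is connected in $\tau_G(B)$ because $Z$ is connected. Every edge not already in $\tau_G(B)$ has both ends in $W\cup Z$. Perform the identifications that make $\tau_G(B)$ planar, and also identify $W\cup Z$. The result is a subgraph of a contraction of that planar graph, which proves the claim.

Next, suppose $G-C$ is disconnected for some component $C$ of $G-B_1$. Let $R$ be the component of $G-C$ containing $Z$, and replace $B_1$ by $B_1\cap R$. Then $V(G)\setminus R$ becomes one component, whose neighbors were all neighbors of $C$. The components inside $R$ are unchanged. Thus $B_1$ shrinks, its torso passes to a subgraph, and the bound on neighborhoods persists. Repeating, we may assume that $G-C$ is connected for every component $C$.

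For each $C$, contract $G-C$ onto the neighborhood $N(C)$. This gives a connected minor on $C\cup N(C)$ in which $N(C)$ is connected. It has fewer vertices than $G$, since $C$ avoids $Z$ and $|N(C)|<|Z|$. Apply induction with $N(C)$ in place of $Z$.

Each resulting decomposition has a bag containing the clique $N(C)$. Join these bags to a new bag $B_1$. This gives the required tree decomposition, and all its torsos are $c'$-pinchable. □
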